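\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\MMSE}{\mathsf{MMSE}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\AMP}{\mathrm{AMP}}
\newcommand{\diag}{\mathrm{diag}}

\title{Between PCA and Approximate Message Passing:\\
Polynomials of Logarithmic Degree in Rank-One Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y=\theta\theta^{\sT}/\sqrt n+Z$, where $Z$ is Gaussian noise and $\theta$ has i.i.d.\ bounded entries with mean zero and variance $\lambda>1$. Polynomial estimators of $\theta\theta^{\sT}$ need degree of order $\log n$ to achieve non-trivial error. Degree $C\log n$ comes within any fixed tolerance of Bayes approximate message passing (AMP) once $C$ is large. We ask what can be achieved for a given value of the constant.

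For symmetric priors, we prove that the optimal error at degree $c\log n/(2\log\lambda)$ converges, for every non-integer $c$, to a limit that depends only on $\lfloor c\rfloor$. The levels of this staircase are given by an explicit scalar recursion. For $1<c<2$, no polynomial improves on the top eigenvector. There are infinitely many further jumps, and every level lies strictly above the error of AMP. Hence polynomials of degree $D$ match AMP if and only if $D/\log n\to\infty$. This last conclusion also holds for priors that are not symmetric.
\end{abstract}

\section{Introduction}

Polynomials of degree $O(\log n)$ are a standard stand-in for efficient algorithms in high-dimensional statistics \cite{HS17,SW22}. The logarithm is there to accommodate spectral methods, since an outlier eigenvector can be found by logarithmically many matrix multiplications. When the question is whether any signal can be recovered, the constant in front of $\log n$ is rarely of interest. We show that it determines the answer when the question is how accurately the signal can be recovered.

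We work with the rank-one model
\begin{equation}\label{eq:model}
Y=\frac1{\sqrt n}\theta\theta^{\sT}+Z .
\end{equation}
The entries of $\theta$ are i.i.d.\ copies of $\Theta\sim\pi$, with $\pi$ independent of $n$. The noise $Z\sim\mathrm{GOE}(n)$ is independent of $\theta$, with variance $1$ off the diagonal and $2$ on it. Throughout the paper we assume
\begin{equation}\label{eq:ass}
\E\Theta=0,\qquad \lambda:=\E\Theta^2>1,\qquad |\Theta|\le M\ \text{ for some }M<\infty .
\end{equation}
The sign of $\theta$ need not be identifiable, so the estimand is $\theta\theta^{\sT}$. By exchangeability, the smallest mean squared error per entry among degree-$D$ estimators equals, up to $O(1/n)$,
\[
\MMSE_{\le D}:=\inf_{\deg f\le D}\E\big[(f(Y)-\theta_1\theta_2)^2\big].
\]

Montanari and Wein \cite{MW25} proved that, for priors with non-zero mean, constant-degree polynomials and AMP have the same limiting accuracy. For centered priors both are trivial. In that case they suggested that degree $O(\log n)$ should reproduce the accuracy of AMP with a spectral initialization. To describe what is now known, let $\mmse(q)$ be the Bayes error for estimating $\Theta$ from $\sqrt q\,\Theta+G$ with $G\sim\mathcal N(0,1)$, and set
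\[
q_{\AMP}:=\min\{q>0:\ q=\lambda-\mmse(q)\},\qquad
\MSE_{\AMP}:=\lambda^2-q_{\AMP}^2,\qquad
L_n:=\frac{\log n}{2\log\lambda}.
\]

\begin{theorem}[\cite{MV21,SoW25,FJSW26}]\label{thm:earlier}
Assume \eqref{eq:ass}.
\begin{itemize}
\item[(i)] The error of spectrally initialized Bayes AMP tends to $\MSE_{\AMP}$ when first $n$, and then the number of iterations, tends to infinity.
\item[(ii)] If $D\le(1-\varepsilon)L_n$, then $\MMSE_{\le D}\to\lambda^2$, the error of the zero estimator.
\item[(iii)] If $D=o(n^{1/5})$, then $\MMSE_{\le D}\ge\MSE_{\AMP}-o(1)$. When the fixed point $q_{\AMP}$ is stable, $D=o(n)$ suffices.
\item[(iv)] For each $\varepsilon>0$ there is $C_\varepsilon$ such that $\MMSE_{\le C_\varepsilon\log n}\le\MSE_{\AMP}+\varepsilon+o(1)$.
\end{itemize}
\end{theorem}

Part (i) is due to Montanari and Venkataramanan, part (ii) to Sohn and Wein, and parts (iii) and (iv) to Fu, Jones, Sohn and Wein. Li \cite{Li26} proved a version of (iii) for non-centered priors. Hopkins and Steurer \cite{HS17} obtained non-trivial error at logarithmic degree using self-avoiding walks. Zhang \cite{Zha26} identified $L_n$ as the critical degree for approximating the top eigenvector by a matrix polynomial. We do not use Theorem~\ref{thm:earlier} in our proofs.

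These results determine the error at degree $cL_n$ for $c<1$ and in the limit $c\to\infty$. The entire passage from trivial to optimal accuracy takes place in between. \emph{What is the optimal error at degree $cL_n$ for a fixed $c>1$?} Theorem~\ref{thm:main} gives the following answer.
\begin{itemize}
\item For symmetric $\pi$ and non-integer $c$, the error converges to an explicit number $\cE_{\lfloor c\rfloor}$. Additional degree is useless until another full block of $L_n$ has accumulated.
\item The level $\cE_1=2-\lambda^{-2}$ is the error of principal component analysis (PCA). Below degree $2L_n$, a polynomial cannot exploit any feature of the prior beyond its variance.
\item The levels $\cE_k$ decrease to $\MSE_{\AMP}$ without reaching it. Thus the constant $C_\varepsilon$ in (iv) must diverge, and the suggestion of \cite{MW25} holds only up to a positive tolerance.
\end{itemize}

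The reason is that one block of $L_n$ degrees pays for one copy of $vv^{\sT}$, where $v$ is the top eigenvector of $Y$. With $k$ blocks, one can run any number of message passing iterations from $v$, provided the output has degree at most $2k$ in $v$. The best scheme of this kind keeps $2k$ separate messages, the $\ell$-th having degree $\ell$ in $v$.

The main work is to show that arbitrary polynomials obey the same budget. We first prove that a polynomial of degree at most $(k+1-\varepsilon)L_n$ is nearly uncorrelated with any product of more than $2k$ distinct coordinates of $\theta$. We then propagate this qualitative fact through a cavity recursion started at the true signal. The recursion turns it into the exact value of the error.

Section~\ref{sec:main} defines the levels and states our results. The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. The appendices contain the proofs of the supporting lemmas.

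\section{Main results}\label{sec:main}

\subsection{Preliminaries: weighted denoising}

Given non-negative numbers $\Delta=(\Delta_1,\Delta_2,\dots)$, consider the scalar observations
\[
X_\ell=\Delta_\ell\Theta+\sqrt{\Delta_\ell}\,G_\ell ,
\]
where the $G_\ell$ are i.i.d.\ standard normal and independent of $\Theta$. The \emph{weight} of a monomial $X^\alpha$ is $\sum_\ell\ell\alpha_\ell$. Let $\cP_\ell(\Delta)\subset L^2$ be the span of the monomials of weight at most $\ell$. Let $\cP^-_\ell(\Delta)$ be the span of the same monomials with $X_\ell$ left out. Define
\[
\rho_\ell(\Delta):=\min_{P\in\cP_\ell(\Delta)}\E(\Theta-P)^2,\qquad
e_\ell(\Delta):=\min_{P\in\cP^-_\ell(\Delta)}\E(\Theta-P)^2 .
\]
These are finite-dimensional least squares problems. The quantity $e_\ell$ depends only on $\Delta_1,\dots,\Delta_{\ell-1}$, and $\rho_0=e_1=\lambda$.

Starting from $r_0=\lambda$, define $r_\ell\in(0,1)$ and $\Delta^*_\ell$ for $\ell\ge1$ by
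\begin{equation}\label{eq:rec}
r_\ell+\frac1{r_\ell}=r_{\ell-1}+\frac1{e_\ell(\Delta^*_1,\dots,\Delta^*_{\ell-1})},\qquad
\Delta^*_\ell=r_{\ell-1}-r_\ell .
\end{equation}
In particular, $r_1=1/\lambda$ and $\Delta_1^*=\lambda-1/\lambda$. The levels of the staircase are
\begin{equation}\label{eq:levels}
\cE_k:=\lambda^2-\sum_{\ell,\ell'\ge1:\ \ell+\ell'\le2k}\Delta^*_\ell\Delta^*_{\ell'},\qquad k\ge0 .
\end{equation}

\begin{lemma}\label{lem:levels}
The recursion \eqref{eq:rec} is well defined, and $\Delta^*_\ell\ge0$. The sums $q_\ell:=\Delta_1^*+\dots+\Delta^*_\ell$ satisfy $q_\ell<q_{\AMP}$ and $q_\ell\to q_{\AMP}$. Consequently $\cE_k>\MSE_{\AMP}$ for all $k$, and $\cE_k\downarrow\MSE_{\AMP}$. Each $\cE_k$ is continuous under rescaling of $\Theta$.
\end{lemma}

\subsection{Preliminaries: weighted message passing}\label{sec:mp}

The same iteration is used for both bounds. Fix an integer $K\ge1$ and a number $\sigma\ge0$. Define $\Delta^t\in\R^K_{\ge0}$ by
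\begin{equation}\label{eq:se}
\Delta^0=\Big(\frac{\lambda^2}{\lambda+\sigma^2},0,\dots,0\Big),\qquad
\Delta^{t+1}_\ell=\rho_{\ell-1}(\Delta^t)-\rho_\ell(\Delta^t).
\end{equation}

\begin{lemma}\label{lem:conv}
For all $\sigma\ge0$ and $\ell\le K$, we have $\Delta^t_\ell\to\Delta^*_\ell$ as $t\to\infty$.
\end{lemma}

Let $X\in\R^K$ be the vector of observations with parameters $\Delta^t$, and let $\Pi_\ell$ be the orthogonal projection onto $\cP_\ell(\Delta^t)$. Let $\varphi^t_\ell$ be the unique polynomial in the variables $\{x_j:\Delta^t_j>0\}$ such that
\[
\varphi_\ell^t(X)=(\Pi_\ell-\Pi_{\ell-1})\Theta .
\]
Its monomials have weight at most $\ell$, and it is identically zero if $\Delta^{t+1}_\ell=0$. Moreover,
\begin{equation}\label{eq:orth}
\E[\Theta\varphi^t_\ell(X)]=\Delta_\ell^{t+1},\qquad
\E[\varphi^t_\ell(X)\varphi^t_{\ell'}(X)]=\Delta_\ell^{t+1}\mathbf 1_{\ell=\ell'} .
\end{equation}
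Write $\varphi^t=(\varphi^t_1,\dots,\varphi^t_K)$.

The \emph{seed} is $s=\theta+\sigma g$, where $g\sim\mathcal N(0,I_n)$ is independent of $(\theta,Z)$. For $A\subset[n]$ and $i\notin A$, define messages $m^t_{i\setminus A}\in\R^K$ by
\begin{equation}\label{eq:mp}
m^0_{i\setminus A}=\Big(\frac{\lambda s_i}{\lambda+\sigma^2},0,\dots,0\Big),\qquad
m^{t+1}_{i\setminus A}=\varphi^t\Big(\frac1{\sqrt n}\sum_{j\notin A\cup\{i\}}Y_{ij}\,m^t_{j\setminus(A\cup\{i\})}\Big).
\end{equation}
This is a vector-valued cavity iteration of the self-avoiding type studied in \cite{CT21}; see also \cite{BLM15,MW25}. The message $m^t_{i\setminus A}$ involves no variable with an index in $A$. By induction, its $\ell$-th coordinate $m^t_{i\setminus A}(\ell)$ is a polynomial of degree at most $\ell$ in $s$, and its degree in $Y$ is bounded independently of $n$. We omit $A$ when it is empty.

We call a family of random variables \emph{tame} if every $L^p$ norm, $p<\infty$, is $O(1)$. We call it \emph{negligible} if every such norm is $O(n^{-\eta})$ for some $\eta=\eta(p)>0$. Tensors are measured in Frobenius norm. The bounds must be uniform over vertices and over vertex sets of bounded size. They may depend on $t$, $K$, $\sigma$ and $\pi$.

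\begin{lemma}\label{lem:se}
Fix $t\ge0$. Let $A,R\subset[n]$ be disjoint sets of bounded size, and put $B=A\cup R$.
\begin{itemize}
\item[(a)] The message $m^t_{i\setminus A}$ is tame, and it changes negligibly when one vertex is added to $A$. It remains tame if $s$ is replaced by $c\theta+\sigma g$ for a fixed $c\in\R$.
\item[(b)] The averages
\[
\hat\mu_A=\frac1n\sum_{j\notin A}\theta_jm^t_{j\setminus A},\qquad
\hat\Sigma_A=\frac1n\sum_{j\notin A}m^t_{j\setminus A}(m^t_{j\setminus A})^{\sT}
\]
differ negligibly from $\Delta^t$ and $\diag(\Delta^t)$, respectively.
\item[(c)] For $i\in R$, let $\xi_i=n^{-1/2}\sum_{j\notin B}Z_{ij}m^t_{j\setminus B}$. Then $m^{t+1}_{i\setminus A}-\varphi^t(\Delta^t\theta_i+\xi_i)$ is negligible. Each mixed moment of $(\theta_i,m^{t+1}_{i\setminus A})_{i\in R}$ is within $n^{-\Omega(1)}$ of the corresponding moment of $|R|$ independent copies of $(\Theta,\varphi^t(X))$.
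\end{itemize}
\end{lemma}

For $t\ge1$, define
\[
\Gamma^t(Y,s):=\sum_{\ell+\ell'\le K}m_1^t(\ell)\,m_2^t(\ell'),\qquad
S^t:=\sum_{\ell+\ell'\le K}\Delta_\ell^t\Delta^t_{\ell'} .
\]
Lemma~\ref{lem:se}(c) and Eq.~\eqref{eq:orth} give
\begin{equation}\label{eq:Gamma}
\lim_{n\to\infty}\E[\Gamma^t\,\theta_1\theta_2]=\lim_{n\to\infty}\E[(\Gamma^t)^2]=S^t .
\end{equation}
If $K=2k$, then $\lambda^2-S^t\to\cE_k$ as $t\to\infty$, by Lemma~\ref{lem:conv}.

\subsection{Statement of main results}

Set $k_0=0$ if $\pi$ is symmetric. Otherwise, let $2k_0+1$ be the order of the first non-zero odd moment of $\pi$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:ass}, and fix an integer $k\ge0$ and $\varepsilon\in(0,1)$. If $D\ge(k+k_0+\varepsilon)L_n$, then
\begin{equation}\label{eq:UB}
\limsup_{n\to\infty}\MMSE_{\le D}\le\cE_k .
\end{equation}
If $D\le(k+1-\varepsilon)L_n$, then
\begin{equation}\label{eq:LB}
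\liminf_{n\to\infty}\MMSE_{\le D}\ge\cE_k .
\end{equation}
In particular, if $\pi$ is symmetric and $D/L_n\to c\in(0,\infty)\setminus\mathbb Z$, then $\MMSE_{\le D}\to\cE_{\lfloor c\rfloor}$.
\end{theorem}

Since $\MMSE_{\le D}$ is non-increasing in $D$, Lemma~\ref{lem:levels} yields the following consequence.

\begin{corollary}\label{cor:iff}
Under \eqref{eq:ass}, we have $\limsup_n\MMSE_{\le D_n}\le\MSE_{\AMP}$ if and only if $D_n/\log n\to\infty$.
\end{corollary}

\paragraph{The first steps.}
We have $\cE_0=\lambda^2$ and $\cE_1=2-\lambda^{-2}$. The level $\cE_1$ is the exact limit for $1<c<2$ even if $\pi$ is not symmetric. Indeed, it is attained by $(\lambda-1/\lambda)^2V_{12}$, with $V$ as in Lemma~\ref{lem:spectral}.

For symmetric $\pi$ we have $\Delta^*_2=0$, so that $\cE_2=\cE_1-2\Delta_1^*\Delta_3^*$. The correlation of $X_1^3$ with the residual $\Theta-\Pi_1\Theta$ is a non-zero multiple of the fourth cumulant of $\Theta$. Hence there is a jump at $c=2$ exactly when $\E\Theta^4\ne3\lambda^2$. Some steps can therefore be flat, but Lemma~\ref{lem:levels} shows that infinitely many are not.

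\paragraph{$\mathbb Z_2$ synchronization.}
For $\Theta=\pm\sqrt\lambda$, solving the cubic least squares problem gives
\[
r_3+\frac1{r_3}=\lambda+\frac1\lambda+\frac{2(\lambda^2-1)^3}{3\lambda(3\lambda^2-2)} .
\]
At $\lambda=2$, the first three levels are $4$, $1.75$ and about $1.226$, while $\MSE_{\AMP}\approx0.64$. AMP is Bayes optimal for this prior \cite{DAM17}. So the problem has no statistical-computational gap, and yet no estimator of degree $O(\log n)$ is asymptotically optimal.

\paragraph{Trees and cycles.}
At constant degree, only tree-structured polynomials matter \cite{MW25}. The count in Appendix~\ref{app:lower} shows what changes at logarithmic degree. In the squared correlation, each edge of a graph gains a factor $\lambda^2$. Each independent cycle, counted after gluing the roots together, loses a factor $n$. Thus $L_n$ is the number of edges needed to pay for one cycle.

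\paragraph{What remains open.}
We do not resolve the transition windows at integer $c$. For priors that are not symmetric and $c>2$, our two bounds are $k_0$ steps apart. Our proofs also use the boundedness of the prior.

\section{Proof of Theorem \ref{thm:main}: Upper bound}\label{sec:upper}

The case $k=0$ is trivial. Let $k\ge1$, $K=2k$ and $k_1=k+k_0$. We first construct an accurate polynomial that takes the true signal as an input but is insensitive to it. We then feed it a crude spectral estimate instead.

\begin{lemma}\label{lem:H}
For every $\delta>0$ there is a polynomial $H(v)=H(Y,v)$, homogeneous of degree $2k_1$ in $v\in\R^n$ and of degree $O(1)$ in $Y$, with the following properties. The derivatives $\nabla^dH(\theta)$ in $v$ are tame for all $d\ge0$, and
\[
\limsup_{n\to\infty}\E(H(\theta)-\theta_1\theta_2)^2\le\cE_k+\delta,\qquad
\limsup_{n\to\infty}\E\|\nabla^dH(\theta)\|_F^2\le\delta\quad\text{for }d\ge1 .
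\]
\end{lemma}

\begin{proof}
Choose $\sigma\ge1$ with $K!\,\lambda^2/\sigma^2\le\delta$. Then choose $t$ with $\lambda^2-S^t\le\cE_k+\delta$. Let $F(v)=\E_g\Gamma^t(Y,v+\sigma g)$, which has degree at most $K$ in $v$. The Hermite expansion in $g$ gives, for any $v\in\R^n$ and $y\in\R$,
\begin{equation}\label{eq:chaos}
\E_g\big(\Gamma^t(Y,v+\sigma g)-y\big)^2=(F(v)-y)^2+\sum_{d=1}^K\frac{\sigma^{2d}}{d!}\|\nabla^dF(v)\|_F^2 .
\end{equation}
Take $v=\theta$ and $y=\theta_1\theta_2$. By \eqref{eq:Gamma}, the expectation of the left side tends to $\lambda^2-S^t\le\lambda^2$. So $F$ satisfies both inequalities in the statement. It remains to make it homogeneous.

Let $F_j$ be the part of $F$ that is homogeneous of degree $j$. By Lemma~\ref{lem:se}(a) and Eq.~\eqref{eq:chaos} with $v=c\theta$ and $y=0$, the tensor
\[
\nabla^dF(c\theta)=\sum_jc^{j-d}\,\nabla^dF_j(\theta)
\]
is tame for $c=1,\dots,K+1$. Inverting a Vandermonde matrix shows that each $\nabla^dF_j(\theta)$ is tame.

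If $\pi$ is symmetric, then $(\theta,Y)$ and $(-\theta,Y)$ have the same law. In this case we replace $F$ by $(F(v)+F(-v))/2$. This preserves both inequalities and removes the parts of odd degree.

For $j$ with $\E\Theta^j\ne0$, let $N_j(v)=\sum_iv_i^j/(n\E\Theta^j)$. Then $N_j(\theta)-1$ is negligible. So is $\nabla^dN_j(\theta)$ for $d\ge1$, since it has at most $n$ non-zero entries, each $O(1/n)$. Set
\[
H=\sum_{j\text{ even}}F_j\,N_2^{k_1-j/2}+\sum_{j\text{ odd}}F_j\,N_{2k_0+1}\,N_2^{k-(j+1)/2},
\]
where the second sum is absent for symmetric $\pi$. This polynomial is homogeneous of degree $2k_1$. By the Leibniz rule, $\nabla^dH(\theta)-\nabla^dF(\theta)$ is negligible for every $d\ge0$.
\end{proof}

The spectral input is a Chebyshev polynomial of $Y$, as in \cite{Zha26}. The next lemma is proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:spectral}
For every $\gamma>0$ there is a matrix polynomial $V$ in $Y$, of degree $\lceil(1+\gamma)L_n\rceil$, such that $\theta^{\sT}V\theta/n^2\to1$ and $\|V\|_F/n\to(\lambda-1/\lambda)^{-1}$ in every $L^p$, $p<\infty$.
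\end{lemma}

\paragraph{An estimator with auxiliary observations.}
Suppose for the moment that, for some fixed $\tau>0$, we also observe
\[
U_b=\frac1n\theta\theta^{\sT}+\frac\tau{\sqrt n}W_b,\qquad b=1,\dots,2k_1 .
\]
Here the $W_b$ have i.i.d.\ $\mathcal N(0,1)$ entries and are independent of each other and of $(\theta,Y)$. Write $H(v)=\langle\mathbf H,v^{\otimes2k_1}\rangle$ with $\mathbf H=\mathbf H(Y)$ a symmetric tensor, and set
\[
f=\big\langle\mathbf H,\ (U_1VU_2^{\sT})\otimes\cdots\otimes(U_{2k_1-1}VU_{2k_1}^{\sT})\big\rangle .
\]
This is a polynomial in the observations of degree at most $k_1(1+\gamma)L_n+O(1)$.

Expand $f=\sum_If_I$, where $I\subseteq[2k_1]$ is the set of indices $b$ at which the noise part of $U_b$ is chosen. The term $f_\emptyset=H(\theta)(\theta^{\sT}V\theta/n^2)^{k_1}$ differs from $H(\theta)$ by $o(1)$ in $L^2$. For $|I|=d\ge1$,
\[
f_I=\frac{(2k_1-d)!}{(2k_1)!}\,\frac{\tau^d}{n^{d/2}}\,\Big\langle\nabla^dH(\theta),\Big(\bigotimes_{b\in I}W_b\Big)V_I\Big\rangle ,
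\]
where $V_I$ is the tensor $V^{\otimes k_1}$ contracted with $\theta/n$ at every position outside $I$. We have $\|V_I\|_F\le\|V\|_F^{k_1}(M/\sqrt n)^{2k_1-d}$. Therefore
\[
\E[f_I^2\mid\theta,Y]\le\frac{\tau^{2d}}{n^d}\|\nabla^dH(\theta)\|_F^2\,\|V_I\|_F^2
\le\tau^{2d}M^{4k_1}\Big(\frac{\|V\|_F}n\Big)^{2k_1}\|\nabla^dH(\theta)\|_F^2 .
\]
Lemmas~\ref{lem:H} and~\ref{lem:spectral} now give
\begin{equation}\label{eq:aux}
\limsup_{n\to\infty}\|f-\theta_1\theta_2\|_{L^2}\le\sqrt{\cE_k+\delta}+C\sqrt\delta ,
\end{equation}
where $C$ depends on $\tau$, $k$ and $\pi$, but not on $\delta$.

\paragraph{Removing the auxiliary observations.}
We split the noise, as is often done in average-case reductions \cite{BBH18}. Fix a small $\gamma>0$ and define $\tau$ by $(1+\gamma)^{-1}+4k_1/\tau^2=1$. Let $Y_0=\theta\theta^{\sT}/\sqrt n+\sqrt{1+\gamma}\,Z_0$, with $Z_0\sim\mathrm{GOE}(n)$ independent of $\theta$ and the $W_b$. Then
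\[
Y:=\frac{Y_0}{1+\gamma}+\frac{\sqrt n}{\tau^2}\sum_b(U_b+U_b^{\sT})
\]
follows model \eqref{eq:model}. The differences $Y_0-Y$ and $\sqrt n\,U_b-Y$ contain no signal and are uncorrelated with the noise of $Y$. They are therefore independent of $(\theta,Y)$. Averaging over them turns any polynomial in $(Y_0,(U_b)_b)$ into a polynomial in $Y$, without increasing its degree or its error.

After division by $\sqrt{1+\gamma}$, the matrices $Y_0$ and $U_b$ are of the form considered above, with signal $\theta'=(1+\gamma)^{-1/4}\theta$. Let $L_n'$ and $\cE_k'$ be the quantities associated with the rescaled prior. For $\gamma$ small and $n$ large, $k_1(1+\gamma)L'_n+O(1)\le(k_1+\varepsilon)L_n$. Applying \eqref{eq:aux} and letting $\delta\to0$ gives $\limsup_n\MMSE_{\le D}\le(1+\gamma)\cE'_k$. Finally let $\gamma\to0$. By the continuity statement in Lemma~\ref{lem:levels}, this proves \eqref{eq:UB}.

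\section{Proof of Theorem \ref{thm:main}: Lower bound}\label{sec:lower}

We may take $D=\lfloor(k+1-\varepsilon)L_n\rfloor$. Let $K=2k$. In this section, $f$ is any polynomial of degree at most $D$ in $(Y_{ij})_{i\le j}$, and $\|f\|:=\E[f(Y)^2]^{1/2}$. All estimates are uniform in $f$.

\subsection{Pinned models and products of coordinates}

The induction below changes the signal at a bounded number of vertices. For $A\subset[n]$ and $a\in[-M,M]^A$, define the symmetric matrix $Y^a$ by
\[
Y^a_{ij}=\begin{cases}
Z_{ij}&\text{if }i,j\in A,\\
a_i\theta_j/\sqrt n+Z_{ij}&\text{if }i\in A,\ j\notin A,\\
Y_{ij}&\text{if }i,j\notin A .
\end{cases}
\]
The next two lemmas are proved in Appendix~\ref{app:lower}. Both hold uniformly over $a$ and over sets of bounded size.

\begin{lemma}\label{lem:gauss}
\begin{itemize}
\item[(a)] We have $\|f(Y^a)\|_{L^2}\le n^{o(1)}\|f\|$.
\item[(b)] If $E=E(\theta)$ is a symmetric matrix with $\|E\|_F\le C/\sqrt n$, then
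\[
\|f(Y^a+E)-f(Y^a)\|_{L^2}\le n^{-1/2+o(1)}\|f\| .
\]
\item[(c)] We have $\sum\|\partial_{i_1j_1}\cdots\partial_{i_dj_d}f\|^2\le D^d\|f\|^2$. Here $\partial_{ij}=\partial/\partial Y_{ij}$, and the sum runs over $d$-tuples of off-diagonal variables.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:products}
If $R$ is disjoint from $A$ and $|R|>K$, then
\[
\Big|\E\Big[f(Y^a)\prod_{i\in R}\theta_i\Big]\Big|\le n^{-\varepsilon/2+o(1)}\|f\| .
\]
\end{lemma}

Lemma~\ref{lem:products} is the only place where the constant in front of $\log n$ enters. With $A=\emptyset$ and $R=\{1,2\}$, it proves \eqref{eq:LB} for $k=0$. From now on $k\ge1$.

\subsection{From products of coordinates to products of messages}

Run the iteration \eqref{eq:mp} with $\sigma=0$, so that the seed is $\theta$ itself. The messages now serve as test functions. Append the residual as one more coordinate:
\begin{equation}\label{eq:resid}
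m^t_{i\setminus A}(K+1):=\theta_i-\sum_{\ell\le K}m^t_{i\setminus A}(\ell).
\end{equation}
The next proposition says that, when tested against $f$, a message with label $\ell$ counts as $\ell$ coordinates of $\theta$.

\begin{proposition}\label{prop:key}
For all $t,N\ge0$ there is $\eta>0$ such that the following holds for $n$ large. Let $A,R$ be disjoint sets of size at most $N$, and let $a\in[-M,M]^A$. Let $(\ell_i)_{i\in R}$ be labels in $\{1,\dots,K+1\}$ with $\sum_{i\in R}\ell_i>K$. Then
\begin{equation}\label{eq:key}
\Big|\E\Big[f(Y^a)\prod_{i\in R}m^t_{i\setminus A}(\ell_i)\Big]\Big|\le n^{-\eta}\|f\| .
\end{equation}
\end{proposition}

\begin{proof}
We use induction on $t$, for all $N$ simultaneously. At $t=0$ the extended message is $(\theta_i,0,\dots,0)$. The product vanishes unless all labels equal $1$. In that case $|R|>K$, and Lemma~\ref{lem:products} applies.

Assume the claim at time $t$, and let $\mathcal I$ be the expectation in \eqref{eq:key} at time $t+1$. Write $B=A\cup R$ and $\Delta=\Delta^t$. Define vectors $h_\ell\in\R^{[n]\setminus B}$ by
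\[
h_\ell(j)=n^{-1/2}\,m^t_{j\setminus B}(\ell),\qquad1\le\ell\le K+1 .
\]
They involve no variable with an index in $B$. By \eqref{eq:resid},
\begin{equation}\label{eq:sumh}
\sum_{\ell\le K+1}h_\ell(j)=\theta_j/\sqrt n .
\end{equation}
If $\ell\le K$ and $\Delta_\ell=0$, then $h_\ell=0$ and $\varphi^t$ does not depend on $x_\ell$. We drop such coordinates from the vectors $x$, $z$, $X$ and $\xi_i$ below. For $i\in R$, introduce the commuting directional derivatives
\[
\mathsf D_{i,\ell}:=\sum_{j\notin B}h_\ell(j)\,\partial_{ij} .
\]
We will substitute $\mathsf D_{i,\ell}$ for a formal variable $z_{i,\ell}$, to which we assign weight $\ell$.

\medskip\noindent\emph{Step 1: Integration by parts in the rows of $R$.}
Let $u_\ell(\vartheta,x)=\varphi^t_\ell(x)$ for $\ell\le K$, and let $u_{K+1}(\vartheta,x)=\vartheta-\sum_{\ell\le K}\varphi^t_\ell(x)$. Since $\Pi_0\Theta=0$, we have $u_{K+1}(\Theta,X)=\Theta-\Pi_K\Theta$. Hence
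\begin{equation}\label{eq:perp}
u_\ell(\Theta,X)\perp\cP_{\ell-1}(\Delta)\qquad\text{for }1\le\ell\le K+1 .
\end{equation}
Define the polynomials $c_\ell(\vartheta,z)=\E_G\,u_\ell(\vartheta,\Delta\vartheta+z+\sqrt\Delta\,G)$, where the operations are coordinatewise.

For a polynomial $c(z)$ and a covariance matrix $\Sigma$, let
\[
c^\Sigma=\exp\Big(-\frac12\sum_{j,j'}\Sigma_{jj'}\partial_{z_j}\partial_{z_{j'}}\Big)c
\]
be its Wick ordering. This operation inverts Gaussian smoothing, so $c_\ell^{\diag(\Delta)}(\vartheta,z)=u_\ell(\vartheta,\Delta\vartheta+z)$. By Lemma~\ref{lem:se}(b) and (c), the difference
\[
m^{t+1}_{i\setminus A}(\ell_i)-c_{\ell_i}^{\hat\Sigma_B}(\theta_i,\xi_i)
\]
is negligible. Also, $Y^a$ and $Y^{(a,\theta_R)}$ differ only on the block $B\times B$, by $O(n^{-1/2})$ in each entry. By Lemma~\ref{lem:gauss}(a) and (b), making both replacements in $\mathcal I$ costs at most $n^{-\Omega(1)}\|f\|$.

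Now condition on everything except $(Z_{ij})_{i\in R,\,j\notin B}$. We have $\xi_i(\ell)=\sum_jh_\ell(j)Z_{ij}$, and $\hat\Sigma_B$ is the Gram matrix of $(h_\ell)_{\ell\le K}$. For polynomials $c$ and $\Phi$, Gaussian integration by parts gives $\E[\Phi\,c^{\hat\Sigma_B}(\xi_i)]=\E[c(\mathsf D_i)\Phi]$. We apply this identity in each of the independent rows $i\in R$. With $\mathcal C(z):=\prod_{i\in R}c_{\ell_i}(\theta_i,z_i)$, the result is
\begin{equation}\label{eq:step1}
\Big|\mathcal I-\E\big[(\mathcal C(\mathsf D)f)(Y^{(a,\theta_R)})\big]\Big|\le n^{-\Omega(1)}\|f\| .
\end{equation}

\medskip\noindent\emph{Step 2: Cancellation of the terms of weight at most $K$.}
Let $\Lambda(z)=\sum_{i\in R}\theta_i\sum_{\ell\le K+1}z_{i,\ell}$. By \eqref{eq:sumh}, differentiation along the path $\zeta\mapsto Y^{(a,\zeta\theta_R)}$ is the operator $\Lambda(\mathsf D)$. Taylor's formula gives
\begin{align}
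(\mathcal C(\mathsf D)f)(Y^{(a,\theta_R)})={}&\sum_{d=0}^K\frac1{d!}\big((\Lambda^d\mathcal C)(\mathsf D)f\big)(Y^{(a,0)})\nonumber\\
&+\int_0^1\frac{(1-\zeta)^K}{K!}\big((\Lambda^{K+1}\mathcal C)(\mathsf D)f\big)(Y^{(a,\zeta\theta_R)})\,\mathrm d\zeta .\label{eq:taylor}
\end{align}
Every monomial of $\Lambda^{K+1}\mathcal C$ has weight greater than $K$.

In the first line, $\theta_R$ is independent of $Y^{(a,0)}$ and the $h_\ell$ jointly. The expectation of the sum is therefore $\E[(Q(\mathsf D)f)(Y^{(a,0)})]$, where
\[
Q(z)=\E_{\theta_R}\Big[\mathcal C(z)\sum_{d\le K}\frac{\Lambda(z)^d}{d!}\Big].
\]
We claim that every monomial of $Q$ also has weight greater than $K$. This is automatic for monomials of ordinary degree greater than $K$. In ordinary degree at most $K$, the coefficients of $Q$ agree with those of the power series
\[
\E_{\theta_R}\big[\mathcal C(z)e^{\Lambda(z)}\big]=\prod_{i\in R}\Psi_{\ell_i}(z_i),\qquad
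\Psi_\ell(z):=\E\big[c_\ell(\Theta,z)\,e^{\Theta\sum_{j\le K+1}z_j}\big].
\]
Since $\sum_i\ell_i>K$, it suffices to show that $\Psi_\ell$ has no monomial of weight less than $\ell$.

Such a monomial cannot contain $z_{K+1}$, so set $z_{K+1}=0$. A Gaussian change of measure gives
\[
c_\ell(\vartheta,z)=\E\Big[u_\ell(\vartheta,X)\exp\Big(\sum_j\frac{z_j(X_j-\Delta_j\vartheta)-z_j^2/2}{\Delta_j}\Big)\,\Big|\,\Theta=\vartheta\Big].
\]
The factor $e^{\vartheta\sum_jz_j}$ cancels the occurrence of $\vartheta$ in the exponent, and so
\[
\Psi_\ell(z)=\E\Big[u_\ell(\Theta,X)\exp\Big(\sum_j\frac{z_jX_j-z_j^2/2}{\Delta_j}\Big)\Big].
\]
The coefficient of $z^\alpha$ in this exponential is a combination of monomials $X^\beta$ with $\beta\le\alpha$. If $z^\alpha$ has weight less than $\ell$, this coefficient lies in $\cP_{\ell-1}(\Delta)$. Its correlation with $u_\ell$ then vanishes by \eqref{eq:perp}, which proves the claim.

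\medskip\noindent\emph{Step 3: Applying the induction hypothesis.}
In the remainder term of \eqref{eq:taylor}, fix $\zeta$ and condition on $\theta_R$. The polynomials $Q$ and $\Lambda^{K+1}\mathcal C$ have degrees and coefficients bounded independently of $n$. It thus remains to bound, for bounded $d$ and deterministic $b\in[-M,M]^B$, expressions of the form
\[
\E\big[(\mathsf D_{i_1,\ell'_1}\cdots\mathsf D_{i_d,\ell'_d}f)(Y^b)\big]
=n^{-d/2}\sum_{j_1,\dots,j_d\notin B}\E\Big[f_{\mathbf j}(Y^b)\prod_{\nu=1}^dm^t_{j_\nu\setminus B}(\ell'_\nu)\Big],
\]
where $\sum_\nu\ell'_\nu>K$ and $f_{\mathbf j}=\partial_{i_1j_1}\cdots\partial_{i_dj_d}f$. Each $f_{\mathbf j}$ is a deterministic polynomial of degree at most $D$.

If $j_1,\dots,j_d$ are distinct, the induction hypothesis, with a larger value of $N$, bounds the summand by $n^{-\eta}\|f_{\mathbf j}\|$. There are $O(n^{d-1})$ other tuples. For each of them, Lemma~\ref{lem:gauss}(a) and tameness bound the summand by $n^{o(1)}\|f_{\mathbf j}\|$. By Cauchy--Schwarz and Lemma~\ref{lem:gauss}(c), the whole expression has absolute value at most
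\[
\big(n^{-\eta}+n^{-1/2+o(1)}\big)\Big(\sum_{\mathbf j}\|f_{\mathbf j}\|^2\Big)^{1/2}
\le\big(n^{-\eta}+n^{-1/2+o(1)}\big)D^{d/2}\|f\| .
\]
Since $D=O(\log n)$, this is at most $n^{-\Omega(1)}\|f\|$. Together with \eqref{eq:step1}, this completes the induction.
\end{proof}

\subsection{Conclusion}

Fix $t\ge1$. By \eqref{eq:resid},
\[
\theta_1\theta_2=\Gamma^t(Y,\theta)+\sum_{\ell,\ell'\le K+1:\ \ell+\ell'>K}m_1^t(\ell)\,m_2^t(\ell').
\]
Proposition~\ref{prop:key}, with $A=\emptyset$ and $R=\{1,2\}$, applies to every term of the last sum. Using Cauchy--Schwarz and \eqref{eq:Gamma} for the first term, we get $\E[f(Y)\theta_1\theta_2]\le(\sqrt{S^t}+o(1))\|f\|$. Hence
\[
\E(f(Y)-\theta_1\theta_2)^2\ge\lambda^2-2\big(\sqrt{S^t}+o(1)\big)\|f\|+\|f\|^2\ge\lambda^2-S^t-o(1),
\]
uniformly in $f$. Letting $n\to\infty$ and then $t\to\infty$ proves \eqref{eq:LB}.

\appendix

\section{Proofs of Lemmas \ref{lem:levels} and \ref{lem:conv}}

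We begin with three facts that hold for every $\Delta$.

First, $X_1+\dots+X_\ell$ is a sufficient statistic for $\Theta$ among $X_1,\dots,X_\ell$, and $\cP_{\ell-1}\subseteq\cP_\ell^-\subseteq\cP_\ell$. Hence
\begin{equation}\label{eq:chain}
0<\mmse(\Delta_1+\dots+\Delta_\ell)\le\rho_\ell\le e_\ell\le\rho_{\ell-1}.
\end{equation}
If $\Delta_1+\dots+\Delta_\ell>0$, the posterior mean is bounded and non-constant, so it is not a polynomial. In that case $\mmse(\Delta_1+\dots+\Delta_\ell)<\rho_\ell$.

Second, $\rho_\ell$ and $e_\ell$ are jointly continuous in $\Delta$ and the moments of $\pi$. To see this, replace $X_j$ by $\sqrt{\Delta_j}\Theta+G_j$. If $\Delta_j>0$ this is a rescaling. If $\Delta_j=0$ it adds an independent variable, which can be averaged out. So $\rho_\ell$ and $e_\ell$ are unchanged. The new vector has a positive density, so the Gram matrix of its monomials is invertible, and its entries are continuous.

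Third, we have
\begin{equation}\label{eq:prec}
\frac1{\rho_\ell}=\frac1{e_\ell}+\Delta_\ell .
\end{equation}
Indeed, $G_\ell$ is independent of $(\Theta,X_1,\dots,X_{\ell-1})$. The minimum of $\E(\Theta-\beta X_\ell-P)^2$ over $P\in\cP_\ell^-$ is therefore $(1-\beta\Delta_\ell)^2e_\ell+\beta^2\Delta_\ell$. Minimizing over $\beta$ gives \eqref{eq:prec}.

\begin{proof}[Proof of Lemma \ref{lem:levels}]
We show by induction that $r_\ell$ is well defined, that $r_\ell\le r_{\ell-1}$, and that $r_\ell=\rho_\ell(\Delta^*)$. For $\ell=1$ this follows from $r_1=1/\lambda$ and \eqref{eq:prec}. For $\ell\ge2$, Eq.~\eqref{eq:chain} shows that the right side of the first equation in \eqref{eq:rec} is at least $r_{\ell-1}+1/r_{\ell-1}>2$. So there is a unique root in $(0,1)$, and it is at most $r_{\ell-1}$. The recursion can be rewritten as $1/r_\ell=1/e_\ell+\Delta^*_\ell$, which gives $r_\ell=\rho_\ell(\Delta^*)$ by \eqref{eq:prec}. The same induction and the second fact give continuity under rescaling.

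Let $q>0$ be any solution of $q=\lambda-\mmse(q)$, and put $r=\lambda-q$. We show by induction that $q_\ell<q$, starting from $q_0=0$. Apply the strict form of \eqref{eq:chain}, together with \eqref{eq:prec}, to the vector $(\Delta_1^*,\dots,\Delta^*_{\ell-1},q-q_{\ell-1})$. This gives $1/r>1/e_\ell+r_{\ell-1}-r$, that is,
\[
r+\frac1r>r_\ell+\frac1{r_\ell}.
\]
Since $r<\lambda\le1/r_\ell$, we must have $r<r_\ell$. Equivalently, $q_\ell<q$.

Let $q_\infty=\lim q_\ell>0$. By \eqref{eq:chain}, $r_\ell\ge\mmse(q_\ell)$. Conversely, $X_1+\dots+X_j$ has exponential moments, so polynomials are dense in the $L^2$ space of its law. Hence $\lim_\ell r_\ell\le\mmse(q_j)$ for every $j$. By continuity of $\mmse$, we get $\lambda-q_\infty=\mmse(q_\infty)$. So $q_\infty$ is the smallest positive solution, which is $q_{\AMP}$. The claims about $\cE_k$ follow from $\lambda^2-q_{2k}^2\le\cE_k\le\lambda^2-q_k^2$.
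\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conv}]
We use induction on $\ell$. For $\ell=1$, Eqs.~\eqref{eq:se} and \eqref{eq:prec} give $1/\Delta_1^{t+1}=\lambda^{-1}+\lambda^{-2}/\Delta_1^t$. Hence $\Delta_1^t\to\lambda-1/\lambda$.

For $\ell\ge2$, put $r^t_\ell=\lambda-\sum_{j\le\ell}\Delta^t_j$ and $b^t=r^t_{\ell-1}+1/e_\ell(\Delta^t)$. Then $r_\ell^{t+1}=\rho_\ell(\Delta^t)$, and \eqref{eq:prec} gives $1/r_\ell^{t+1}=b^t-r_\ell^t$. By the induction hypothesis and continuity, $b^t\to b:=r_\ell+1/r_\ell$. Moreover,
\[
r_\ell^{t+1}-r_\ell=r_\ell^{t+1}r_\ell\,\big[(r^t_\ell-r_\ell)-(b^t-b)\big].
\]
Since $0\le r_\ell^{t+1}r_\ell\le r_1^{t+1}r_1\to\lambda^{-2}<1$, it follows that $r_\ell^t\to r_\ell$.
\end{proof}

\section{Proof of Lemma \ref{lem:se}}

At $t=0$, parts (a) and (b) are elementary statements about i.i.d.\ variables. Assume (a) and (b) at time $t$. We deduce (c) at time $t$, and (a) and (b) at time $t+1$.

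The argument of $\varphi^t$ in \eqref{eq:mp} equals
\[
\theta_i\,\hat\mu_{A\cup\{i\}}+\frac1{\sqrt n}\sum_{j\notin A\cup\{i\}}Z_{ij}\,m^t_{j\setminus(A\cup\{i\})}.
\]
If the variables $(w_j)$ are independent of row $i$ of $Z$, then $\sum_jZ_{ij}w_j$ is conditionally Gaussian. Hence, for $p\ge2$,
\[
\Big\|\frac1{\sqrt n}\sum_{j\ne i}Z_{ij}w_j\Big\|_{L^p}^2\le\frac{C_p}n\sum_j\|w_j\|_{L^p}^2 .
\]
This shows that the argument is tame whenever the time-$t$ messages are tame, for any of the seeds allowed in (a). Adding a vertex to $A$ removes one summand and changes each remaining message negligibly. By the same inequality and the triangle inequality, the argument changes negligibly. Since $\varphi^t$ is a fixed polynomial, (a) holds at time $t+1$.

Adding the vertices of $R\setminus\{i\}$ one at a time shows that $m^{t+1}_{i\setminus A}$ differs negligibly from $\varphi^t(\theta_i\hat\mu_B+\xi_i)$. Together with (b), this gives the first claim of (c). Conditionally on the variables with no index in $B$, the pairs $(\theta_i,\xi_i)_{i\in R}$ are independent with law $\pi\otimes\mathcal N(0,\hat\Sigma_B)$. Their conditional moments are polynomials in $\hat\Sigma_B$, so the second claim of (c) also follows from (b).

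Finally, apply (c) with $|R|=1$ and $|R|=2$, and use \eqref{eq:orth}. The averages in (b) at time $t+1$ then have the stated means up to $n^{-\Omega(1)}$, and their variances are $n^{-\Omega(1)}$. They are also tame. Interpolation between $L^2$ and $L^{2p}$ shows that their deviations are negligible. \qed

\section{Proof of Lemma \ref{lem:spectral}}\label{app:upper}

Let $x_1\ge\dots\ge x_n$ be the eigenvalues of $Y/\sqrt n$, and let $v$ be a unit top eigenvector. We use three known facts, in which $u$ is a deterministic unit vector.
\begin{itemize}
\item For $y\ge0$, $\mathbb P(\|Z\|_{\mathrm{op}}/\sqrt n>2+y)\le2e^{-ny^2/4}$ \cite{DS01}.
\item Uniformly for $\beta$ in a compact subset of $(1,\infty)$, the top eigenvalue of $\beta uu^{\sT}+Z/\sqrt n$ is within $n^{-2/5}$ of $\beta+1/\beta$, except with probability $n^{-\omega(1)}$ \cite[Theorem 2.7]{KY13}.
\item For $\beta>1$, the squared overlap of the corresponding eigenvector with $u$ tends to $1-\beta^{-2}$ in probability \cite{BGN11}.
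\end{itemize}
Condition on $\theta$ and take $\beta=\|\theta\|^2/n$. By Hoeffding's inequality and eigenvalue interlacing, the event
\[
\mathcal G=\Big\{|x_1-\lambda-1/\lambda|\le n^{-1/3},\ \ \max_{i\ge2}|x_i|\le2+n^{-1/3}\Big\}
\]
has probability $1-n^{-\omega(1)}$. Also, $\langle\theta,v\rangle^2/n\to\lambda-1/\lambda$ in probability. This ratio is bounded, so it converges in every $L^p$.

Let $D_0=\lceil(1+\gamma)L_n\rceil$, let $T$ be the Chebyshev polynomial of the first kind of degree $D_0$, and put
\[
P(x)=\frac{2\,T(x/2)}{\lambda^{D_0}+\lambda^{-D_0}} .
\]
Recall that $|T|\le1$ on $[-1,1]$ and that $|T(\pm\cosh y)|=\cosh(D_0y)$. In particular $P(\lambda+1/\lambda)=1$. On $\mathcal G$, for $n$ large, we have $P(x_1)=1+O(D_0n^{-1/3})$ and $|P(x_i)|\le4\lambda^{-D_0}$ for $i\ge2$. Hence, on $\mathcal G$,
\[
\|P(Y/\sqrt n)-vv^{\sT}\|_F^2\le o(1)+16n\lambda^{-2D_0}=o(1).
\]
We always have $\|P(Y/\sqrt n)\|_F\le\sqrt n\,(2+\|Y\|_{\mathrm{op}}/\sqrt n)^{D_0}$. By the first fact, each moment of this bound is $n^{O(1)}$, so the complement of $\mathcal G$ contributes $o(1)$. Thus $\|P(Y/\sqrt n)-vv^{\sT}\|_F\to0$ in every $L^p$. The matrix $V=n(\lambda-1/\lambda)^{-1}P(Y/\sqrt n)$ has the required properties. \qed

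\section{Proofs of the lemmas for the lower bound}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:gauss}: Shifts and derivatives}

For a polynomial $\Phi$ of degree at most $D$ in independent standard Gaussians, the Hermite expansion gives $\E\|\nabla\Phi\|^2\le D\,\E\Phi^2$. Iterating this conditionally on $\theta$ proves (c).

It also shows that the $d$-th derivative of $\Phi(Z)$ in a fixed symmetric direction $E$ has $L^2$ norm at most $(\|E\|_F\sqrt D)^d\|\Phi(Z)\|_{L^2}$. By Taylor's formula,
\[
\|\Phi(Z+E)-\Phi(Z)\|_{L^2}\le\big(e^{\|E\|_F\sqrt D}-1\big)\|\Phi(Z)\|_{L^2}.
\]
The matrix $Y^a-Y$ is a function of $\theta$ and has Frobenius norm $O(1)$. Applying the last display conditionally on $\theta$ gives (a), because $e^{O(\sqrt D)}=n^{o(1)}$. Applying it once more, starting from $Y^a$, gives (b). \qed

\subsection{Proof of Lemma \ref{lem:products}: Products of coordinates}

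We use the cumulant bound of Schramm and Wein \cite[Theorem 2.2]{SW22}. Suppose that $y=\mu+w$, where $w$ has i.i.d.\ standard normal entries and is independent of a pair $(x,\mu)$ with finite moments. Then every polynomial $f$ of degree at most $D$ satisfies
\begin{equation}\label{eq:SW}
\E[f(y)x]^2\le\E[f(y)^2]\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!},
\end{equation}
where $\kappa_\alpha$ is the joint cumulant of $x$ and $\alpha_e$ copies of each coordinate $\mu_e$. Sohn and Wein \cite{SoW25} estimated these cumulants sharply for $x=\theta_1\theta_2$. We need a cruder estimate for longer products.

Take $x=\prod_{i\in R}\theta_i$. Let $y$ be the upper triangle of $Y^a$, with the diagonal divided by $\sqrt2$. View $\alpha$ as a multigraph on $[n]$, and call the vertices of $A\cup R$ \emph{marked}. Recall that
\begin{equation}\label{eq:cum}
\kappa_\alpha=\sum_{\mathcal Q}(-1)^{|\mathcal Q|-1}(|\mathcal Q|-1)!\prod_{J\in\mathcal Q}\E\Big[\prod_{\omega\in J}\omega\Big],
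\end{equation}
where $\mathcal Q$ runs over the partitions of the $|\alpha|+1$ variables. The cumulant vanishes unless both of the following conditions hold.
\begin{itemize}
\item[(i)] Every vertex of $R$ has degree at least $1$, and no unmarked vertex has degree $1$. Otherwise each term of \eqref{eq:cum} contains the factor $\E\Theta=0$.
\item[(ii)] Every component with an edge contains a marked vertex. Otherwise the variables split into two independent groups.
\end{itemize}

Assume (i) and (ii). Let $\nu$ be the number of unmarked vertices of positive degree, and set $\chi=|\alpha|-\nu\le D$. Summing degrees gives $2|\alpha|\ge2\nu+|R|$. Since $|R|>2k$, we obtain
\[
\chi\ge k+1 .
\]

Suppress each unmarked vertex of degree $2$ by merging its two edges. This is possible by (ii). The resulting multigraph has $\nu'$ unmarked vertices of positive degree, all of degree at least $3$, and $e'=\nu'+\chi$ edges. From $2e'\ge3\nu'$ we get $\nu'\le2\chi$ and $e'\le3\chi$. The multigraph $\alpha$ is determined by this reduced graph, the lengths of $e'$ paths, and the labels of the $\nu$ unmarked vertices. Since $\chi\le D$, there are at most $n^\nu D^{C\chi}$ choices of $\alpha$ with given $(\nu,\chi)$. Here and below, $C$ depends only on $M$, $|A|$ and $|R|$.

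A partition contributes to \eqref{eq:cum} only if the two edges at each suppressed vertex lie in the same block. It is therefore a partition of $e'+1$ objects. In its product of moments, each suppressed vertex contributes exactly $\lambda$. The other vertices together contribute at most $M^{2e'+|R|}$ in absolute value. Consequently,
\[
|\kappa_\alpha|\le(e'+1)^{2(e'+1)}M^{2e'+|R|}\lambda^{\nu-\nu'}n^{-|\alpha|/2}\le D^{C\chi}\lambda^Dn^{-(\nu+\chi)/2}.
\]
Now sum over $\nu<D$ and $\chi\ge k+1$, and use $\lambda^{2D}\le n^{k+1-\varepsilon}$:
\[
\sum_{|\alpha|\le D}\kappa_\alpha^2\le D\,\lambda^{2D}\sum_{\chi\ge k+1}\Big(\frac{D^{3C}}n\Big)^\chi\le n^{-\varepsilon+o(1)}.
\]
The lemma follows from \eqref{eq:SW} and Lemma~\ref{lem:gauss}(a). \qed

\end{document}
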